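\documentclass[11pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\om}{\omega}
\newcommand{\Om}{\Omega}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\begin{document}

\title{\Large\bf Anisotropic functional deconvolution under long memory: a short proof and a correction of the minimax bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the minimax rates for anisotropic functional deconvolution with long-memory errors. One $\ell^r$ inequality yields all three regimes of the upper bound, and one hypercube inequality yields all three regimes of the lower bound. The lower bound of Benhaddou (2017), with a misprint corrected, is obtained in a stronger form. The upper bound is false in the generality in which it was stated, and we give counterexamples. We prove it, with the same exponents and logarithmic factors and for all the original Besov balls, from the two properties of the empirical coefficients that the original argument takes for granted. We then prove a corrected bound for the sampled model.

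{\bf Keywords and phrases: functional deconvolution, mixed smoothness, long memory, hard thresholding, minimax risk}

{\bf AMS Subject Classification: 62G05, 62G08, 62G20}
\end{abstract}

\section{Introduction.}

Suppose that a real periodic function $f\in L^2([0,1]^2)$ is to be recovered from the data
\begin{equation}\label{model}
Y(t_i,x_l)=\int_0^1 f(s,x_l)g(t_i-s,x_l)\,ds+\sigma\xi_{il},\qquad 1\le i\le N,\ \ 1\le l\le M,
\end{equation}
where $t_i=i/N$, $x_l=l/M$, and $g$ is a known real kernel, periodic in $t$. The error vectors $(\xi_{il})_{i\le N}$ of the $M$ profiles are independent, centered and Gaussian, with covariance matrices $\Sigma_l$.

\medskip\noindent
{\bf Assumption A.1.} There are $\alpha_1,\dots,\alpha_M\in(0,1]$ and constants $c_1,c_2>0$, free of $l$, $M$ and $N$, such that all eigenvalues of $\Sigma_l$ lie in $[c_1N^{1-\alpha_l},\,c_2N^{1-\alpha_l}]$.
\medskip

Wavelet methods for deconvolution go back to Donoho (1995), and the periodic setting with Meyer wavelets was developed by Johnstone et al.~(2004). Pensky and Sapatinas (2009) introduced functional deconvolution. Benhaddou et al.~(2013) allowed $f$ to vary across profiles and found the rates under white noise. Long memory was brought into deconvolution by, among others, Wang (1997), Wishart (2013) and Benhaddou et al.~(2014), from whom A.1 comes.

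For model \eqref{model}, Theorems 1 and 2 of Benhaddou (2017) assert that the minimax risk $R_{MN}$ over a Besov ball of mixed smoothness and radius $A$ satisfies, as $M,N\to\infty$,
\begin{equation}\label{claim}
cA^2\left[\frac{\sigma^2}{A^2MN^{\alpha^*}}\right]^d\le R_{MN}\le
CA^2\left[\frac{\sigma^2\ln(MN)}{A^2MN^{\alpha^*}}\right]^d[\ln(MN)]^{d_1}.
\end{equation}
Here $\alpha^*=\max_l\alpha_l$, the exponents are given in \eqref{d} and \eqref{d1}, and we have corrected a misprint (Remark 1(iii)). For the upper bound that paper refers to the argument of Benhaddou et al.~(2013), a version of which is also written out in Benhaddou (2019). The risk is cut into four parts, two of which are cut again and treated by fourth moments and a large deviation lemma. The sum that remains is divided among three regions of resolution levels and evaluated separately in each regime. The lower bound uses two families of test functions and Lemma A.1 of Bunea et al.~(2007), an approach still followed in Benhaddou (2026). We know of no simpler treatment of these rates.

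The purpose of this note is to shorten these arguments and to establish how much of \eqref{claim} is true. We prove its left side in full, for any $\alpha_l$ and with no relation between $M$ and $N$ (Theorem \ref{th:low}). {\em Its right side is false as stated}: one good profile cannot compensate for all the others, and a small noise level cannot compensate for a coarse grid. The original argument presupposes that the empirical coefficients are unbiased and that their variances are governed by $MN^{\alpha^*}$. Neither property follows from its assumptions. Theorem \ref{th:up} derives the right side of \eqref{claim} from these two properties, on the whole original range of parameters. Theorem \ref{th:samp} gives the bound that holds in model \eqref{model} itself.

The simplification lies in Lemma \ref{lem:ideal}. We apply $\min\{\beta^2,\lambda^2\}\le|\beta|^r\lambda^{2-r}$ with two values of $r$, one on each side of $2(1-d)$. The sum over levels is then geometric, so no regions of levels are needed and the three regimes are handled together. Fourth moments, packing arguments and Kullback divergences are not used. The only other lemma of any length, Lemma \ref{lem:bias}, bounds the discretization error, which the earlier proofs omit.

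The tools are classical. The reduction to $\sum\min\{\beta^2,\lambda^2\}$ is due to Donoho and Johnstone (1994); for tensor product bases see Neumann and von Sachs (1997) and Neumann (2000). The link between thresholding rates and $\ell^r$ conditions is familiar from the theory of maxisets (Kerkyacharian and Picard (2000), Autin et al.~(2014)). The use of two neighboring exponents is borrowed from Marcinkiewicz interpolation, and a level-by-level analysis of one-dimensional inverse problems appears in Johnstone and Paul (2013). The hypercube argument is that of Assouad (1983). Interpolating the data before thresholding follows Hall and Turlach (1997), and weighting profiles according to their $\alpha_l$ is suggested in Remark 9 of Benhaddou (2019).

\section{Estimation Algorithm.}

Write $e_m(t)=e^{2\pi\mathrm{i}mt}$, let $\|\cdot\|$ be the $L^2$-norm, and let $g_m(x)=\langle g(\cdot,x),e_m\rangle$. The letters $c$ and $C$ denote positive constants that do not depend on $M$, $N$, the $\alpha_l$, $f$, $A$ or $\sigma$. In asymptotic statements $A$ and $\sigma$ are fixed.

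Let $\psi_{j_1,k_1}$ be the periodized Meyer basis. Let $\eta_{j_2,k_2}$ be a periodized, compactly supported orthonormal wavelet basis of H\"older regularity $s_0$. In each basis we count the scaling functions as part of the lowest level; giving them a level of their own would only change the radius $A$ below by a constant factor. We use the following standard facts.
\begin{itemize}
\item The Fourier coefficients $\psi_{j_1,k_1,m}$ are bounded by $2^{-j_1/2}$ and vanish outside $W_{j_1}=\{m:2^{j_1}/3\le|m|\le2^{j_1+2}/3\}$. At the lowest level the lower restriction on $|m|$ is dropped.
\item The function $\eta_{j_2,k_2}$ is supported within distance $C2^{-j_2}$ of $k_22^{-j_2}$ (mod 1). It is bounded by $C2^{j_2/2}$, and its $s_0$-H\"older seminorm is at most $C2^{j_2(s_0+1/2)}$.
\end{itemize}
For $\om=(j_1,k_1;j_2,k_2)$ put $\phi_\om(t,x)=\psi_{j_1,k_1}(t)\eta_{j_2,k_2}(x)$ and $\beta_\om=\langle f,\phi_\om\rangle$. The set $\Om_j$ of indices at level $j=(j_1,j_2)$ satisfies $2^{j_1+j_2}\le|\Om_j|\le4\cdot2^{j_1+j_2}$.

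\medskip\noindent
{\bf Assumption A.2.} There are $\nu,K_1,K_2>0$ such that, for all $m$ and $x$,
\[
K_1\le\max\{1,|m|\}^{2\nu}\,|g_m(x)|^2\le K_2 .
\]
In particular, $|g_m(x)|\asymp2^{-\nu j_1}$ for $m\in W_{j_1}$.
\medskip

Fix any integer $\Delta\ge1$ and, reading indices modulo $M$, set
\begin{equation}\label{alpha}
\alpha=\min_l\max\{\alpha_{l+1},\dots,\alpha_{l+\Delta}\},\qquad\cL=\{l:\alpha_l\ge\alpha\}.
\end{equation}
Thus $\alpha\ge\min_l\alpha_l$ always, and $\alpha=\alpha^*$ when every $\Delta$ consecutive profiles include one with parameter $\alpha^*$. Only the profiles in $\cL$ will be used.

For periodic $h$, let $Ph(x)=\sum_{l\in\cL}h(x_l)L_l(x)$ be the value at $x$ of the Lagrange polynomial that interpolates $h$ at the first $\lceil s_0\rceil$ points of $\{x_l:l\in\cL\}+\mathbb{Z}$ to the right of $x$. These points are at least $1/M$ apart and lie within $C/M$ of $x$. Hence $|L_l|\le C$, and $L_l$ is supported within $C/M$ of $x_l$. Bounded overlap of the supports and Taylor's formula give, respectively,
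\begin{equation}\label{interp}
\Big\|\sum_{l\in\cL}h_lL_l\Big\|^2\le\frac CM\sum_{l\in\cL}h_l^2,\qquad
\sup_x|Ph(x)-h(x)|\le CM^{-s_0}[h]_{s_0},
\end{equation}
where $[h]_{s_0}$ is the H\"older seminorm.

We deconvolve each profile and then interpolate. With $\tilde Y_m(x_l)=N^{-1}\sum_iY(t_i,x_l)\overline{e_m(t_i)}$, define the real function $\tilde f$ and its coefficients by
\begin{equation}\label{coef}
\tilde f(t,x)=\sum_{l\in\cL}L_l(x)\sum_{|m|<N/2}\frac{\tilde Y_m(x_l)}{g_m(x_l)}\,e_m(t),\qquad
\tilde\beta_\om=\langle\tilde f,\phi_\om\rangle .
\end{equation}
These differ from the coefficients of Benhaddou (2017) in two ways: frequencies are restricted to $|m|<N/2$, and the weight $M^{-1}\eta_{j_2,k_2}(x_l)$ is replaced by $\langle L_l,\eta_{j_2,k_2}\rangle$, or by zero if $l\notin\cL$.

\begin{lemma}\label{lem:var}
Under A.1 and A.2, the variables $\tilde\beta_\om$ in \eqref{coef} are Gaussian and, for $n=MN^\alpha$ and a constant $\kappa$,
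\begin{equation}\label{var}
\Var(\tilde\beta_\om)\le\kappa\,\sigma^22^{2\nu j_1}/n .
\end{equation}
\end{lemma}

Given any coefficients satisfying \eqref{var}, we keep the original form of the thresholds and finest levels,
\begin{equation}\label{tune}
\lambda_{j_1}=\rho\,\sigma2^{\nu j_1}\sqrt{\frac{\ln n}{n}},\qquad2^{J_1}=n^{1/(2\nu+1)},\qquad2^{J_2}=n,
\end{equation}
with a constant $\rho>0$, and we estimate $f$ by
\begin{equation}\label{est}
\widehat f=\sum_{\om:\ j_1<J_1,\ j_2<J_2}\tilde\beta_\om\,\II\big(|\tilde\beta_\om|>\lambda_{j_1}\big)\,\phi_\om .
\end{equation}

\section{Convergence rates and asymptotic optimality.}

For $i=1,2$, put $s_i^*=s_i+1/2-1/p$ and $s_i'=\min\{s_i,s_i^*\}$.

\medskip\noindent
{\bf Assumption A.3.} We have $1\le p,q\le\infty$ and $\min\{s_1,s_2\}\ge\max\{1/p,1/2\}$, and $f$ lies in the ball $B=B^{s_1,s_2}_{p,q}(A)$ defined by
\[
\|(b_j)_j\|_{\ell^q}\le A,\qquad b_j=2^{j_1s_1^*+j_2s_2^*}\,\|(\beta_\om)_{\om\in\Om_j}\|_{\ell^p}.
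\]
Note that $s_i^*\ge s_i'\ge1/2$ and $b_j\le A$. For $S\subseteq\Om_j$ and $r>0$, H\"older's inequality gives
\begin{equation}\label{holder}
\Big(\sum_{\om\in S}|\beta_\om|^r\Big)^{1/r}\le|S|^{(1/r-1/p)_+}\,b_j\,2^{-j_1s_1^*-j_2s_2^*}.
\end{equation}
In particular, the block $f_j=\sum_{\om\in\Om_j}\beta_\om\phi_\om$ satisfies
\begin{equation}\label{block}
\|f_j\|\le2A\,2^{-j_1s_1'-j_2s_2'}.
\end{equation}
Let $R_{MN}=\inf_F\sup_{f\in B}\EE\|F-f\|^2$, where $F$ ranges over all estimators in model \eqref{model}. The exponents in \eqref{claim} are
\begin{align}
d&=\min\left\{\frac{2s_2}{2s_2+1},\ \frac{2s_1}{2s_1+2\nu+1},\ \frac{2s_1^*}{2s_1^*+2\nu}\right\},\label{d}\\
d_1&=\II\big(s_1=s_2(2\nu+1)\big)+\II\big(s_1=(2\nu+1)(1/p-1/2)\big).\label{d1}
\end{align}
The minimum is the first entry if $s_1\ge s_2(2\nu+1)$, the third if $s_1\le(2\nu+1)(1/p-1/2)$ (and then $s_1^*=s_1'$), and the second in between. These are the three regimes of Benhaddou (2017). We begin with the lower bound.

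\begin{theorem}\label{th:low}
Let A.1--A.3 hold and put $\bar n=\sum_{l=1}^MN^{\alpha_l}$. Then, as $M,N\to\infty$,
\[
R_{MN}\ge cA^2\left\{\left[\frac{\sigma^2}{A^2\bar n}\right]^d+M^{-2s_2'}\right\}.
\]
If $g$ does not depend on $x$, then also $R_{MN}\ge cA^2N^{-2s_1}$.
\end{theorem}

Since $\bar n\le MN^{\alpha^*}$, this contains the left side of \eqref{claim}. The upper bounds rest on a deterministic lemma.

\begin{lemma}\label{lem:ideal}
Under A.3, for all $\delta>0$ and $J_1\ge1$,
\[
\sum_{\om:\ j_1<J_1}\min\big\{\beta_\om^2,\ A^2\delta^22^{2\nu j_1}\big\}\le CA^2\delta^{2d}J_1^{d_1}.
\]
\end{lemma}

\begin{theorem}\label{th:up}
Let A.3 hold, and let $\tilde\beta_\om$ be any Gaussian variables, possibly dependent, that satisfy \eqref{var}. Define $\widehat f$ by \eqref{tune} and \eqref{est}, with $\rho^2\ge32\kappa$. Then, as $n\to\infty$ and uniformly over $f\in B$,
\[
\EE\|\widehat f-f\|^2\le C\cR_n+C\sum_{\om:\ j_1<J_1,\ j_2<J_2}(\EE\tilde\beta_\om-\beta_\om)^2,
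\]
where
\[
\cR_n=A^2\left[\frac{\sigma^2\ln n}{A^2n}\right]^d(\ln n)^{d_1}.
\]
\end{theorem}

For unbiased coefficients and $n=MN^{\alpha^*}$ this gives the right side of \eqref{claim}, because $\ln n\le\ln(MN)$.

To apply Theorem \ref{th:up} to model \eqref{model} we must bound the bias. The model involves the restrictions of $f$ to lines, and these exist under the usual condition for continuity in $x$:
\begin{equation}\label{trace}
s_2>1/p\qquad\mbox{or}\qquad q=1 .
\end{equation}
In the only other case allowed by A.3, namely $s_2=1/p$ and $q>1$, model \eqref{model} is not defined on all of $B$. This does not affect Theorem \ref{th:low}, whose proof uses only finite wavelet sums.

\begin{lemma}\label{lem:bias}
Let A.2, A.3 and \eqref{trace} hold, and let $s_0>s_2$. Then $\tilde f$ in \eqref{coef} satisfies
\[
\|\EE\tilde f-f\|\le CA\big(M^{-s_2'}+N^{-s_1'}\big).
\]
\end{lemma}

\begin{theorem}\label{th:samp}
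Let A.1--A.3 and \eqref{trace} hold, and let $s_0>s_2$. Let $\widehat f$ be built from the coefficients \eqref{coef}, with $n=MN^\alpha$ and $\rho^2\ge32\kappa$. Then, as $M,N\to\infty$,
\[
R_{MN}\le\sup_{f\in B}\EE\|\widehat f-f\|^2\le C\cR_{MN^\alpha}+CA^2\big(M^{-2s_2'}+N^{-2s_1'}\big).
\]
\end{theorem}
{\bf Proof of Theorem \ref{th:samp}.} Lemma \ref{lem:var} allows us to apply Theorem \ref{th:up}. By Bessel's inequality the sum of squared biases is at most $\|\EE\tilde f-f\|^2$, which Lemma \ref{lem:bias} bounds. $\Box$

\begin{remark}
{\rm
{\bf (i)} The right side of \eqref{claim} fails for two separate reasons, whatever the estimator. In both examples take $\Sigma_l$ to be $N^{1-\alpha_l}$ times the identity.

First, let $M=N$, $\alpha_1=1$ and $\alpha_l=1/2$ for $l\ge2$. Then $\bar n\le2N^{3/2}$, so by Theorem \ref{th:low} the risk is at least of order $N^{-3d/2}$. The bound \eqref{claim} would make it $O(N^{-2d}\ln^2N)$.

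Second, let all $\alpha_l=1$ and $M=\lceil\ln N\rceil$. Then the risk is at least of order $(\ln N)^{-2s_2'}$, whereas \eqref{claim} would make it decay as a power of $N$.

\noindent{\bf (ii)} By Theorem \ref{th:samp}, the right side of \eqref{claim} does hold if $\alpha=\alpha^*$ in \eqref{alpha} and $A^2(M^{-2s_2'}+N^{-2s_1'})$ is at most of the order of that right side. It is then attained adaptively, since $\widehat f$ does not depend on $s_1,s_2,p,q$ or $A$. The first condition holds, for instance, when the $\alpha_l$ are equal. The second holds when $M\asymp N$ and $\min\{s_1',s_2'\}\ge d$; the latter inequality is automatic for $p\ge2$, as $d\le2s_i/(2s_i+1)\le s_i$. If $p\ge2$ and $g$ does not depend on $x$, Theorem \ref{th:low} shows that the second condition is also necessary.

\noindent{\bf (iii)} In the third regime, Theorem 1 of Benhaddou (2017) prints the exponent $s_1^*/(2s_1^*+2\nu)=d/2$, while its proof arrives at $d$. The printed value cannot be right: for $M=N$ and all $\alpha_l=1$, Theorem \ref{th:samp} gives $R_{MN}=O(N^{-2d}\ln^2N+N^{-1})=o(N^{-d})$.

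\noindent{\bf (iv)} In the white noise model of Benhaddou et al.~(2013), with noise level $\varepsilon$, the empirical coefficients are unbiased and satisfy \eqref{var} with $\sigma=1$ and $n=\varepsilon^{-2}$. Theorem \ref{th:up} alone therefore reproves their two-dimensional upper bound, for their estimator with a large enough threshold constant.

\noindent{\bf (v)} We do not determine the rate for every arrangement of the $\alpha_l$, since $\bar n$ can be much larger than $MN^\alpha$. Nor do we claim that the term $N^{-2s_1'}$ is sharp when $p<2$ or when $g$ depends on $x$.
}
\end{remark}

\section{Proofs.}

\subsection{Proof of the lower bounds.}

\underline{\bf The hypercube inequality.} Let $Q_{\om,l}\in\mathbb{R}^N$ be the mean of the $l$th profile when $f=\phi_\om$, and put
\[
\tau_\om^2=\sigma^{-2}\sum_{l=1}^MQ_{\om,l}^T\Sigma_l^{-1}Q_{\om,l}.
\]
Suppose that $\tau_\om\le\tau$ on a set $S\subseteq\Om_j$ of $K$ indices. With $\Phi$ the standard normal distribution function and $1/0=\infty$, we claim that
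\begin{equation}\label{cube}
R_{MN}\ge\Phi(-1)K\gamma^2,\qquad\gamma=\min\big\{AK^{-1/p}2^{-j_1s_1^*-j_2s_2^*},\ 1/\tau\big\}.
\end{equation}
Indeed, take $f=\gamma\sum_{\om\in S}\epsilon_\om\phi_\om$ with independent uniform signs $\epsilon_\om$. Every such $f$ lies in $B$. Given the other signs, the two values of $\epsilon_\om$ produce Gaussian laws with a common covariance and at Mahalanobis distance $2\gamma\tau_\om\le2$. Any guess of $\epsilon_\om$ is therefore wrong with probability at least $\Phi(-1)$. For an estimator $F$, use the sign of $\langle F,\phi_\om\rangle$ as the guess. Each wrong guess contributes at least $\gamma^2$ to $\|F-f\|^2$, which proves \eqref{cube}.

\medskip\noindent
\underline{\bf The noise term.} The $i$th entry of $Q_{\om,l}$ is
\[
\eta_{j_2,k_2}(x_l)\sum_{m\in W_{j_1}}\psi_{j_1,k_1,m}\,g_m(x_l)e_m(t_i).
\]
Bessel's inequality in $k_1$ gives
\[
\sum_{\om\in\Om_j}|Q_{\om,l}|^2\le N\sum_{k_2}\eta_{j_2,k_2}^2(x_l)\sum_{m\in W_{j_1}}|g_m(x_l)|^2\le CN|\Om_j|\,2^{-2\nu j_1}.
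\]
By A.1, the average of $\tau_\om^2$ over $\Om_j$ is at most $C\bar n\sigma^{-2}2^{-2\nu j_1}$. For at least half of the indices, $\tau_\om^2$ is at most twice this average. So \eqref{cube} holds with $\tau^2=C\bar n\sigma^{-2}2^{-2\nu j_1}$ and any $K\le\lceil|\Om_j|/2\rceil$.

Set one of $j_1,j_2$ equal to $J$ and keep the other at its lowest value. With $\varepsilon^2=\sigma^2/(A^2\bar n)$ we obtain $R_{MN}\ge cA^2\min\{2^{-2sJ},\varepsilon^22^{wJ}\}$, where
\[
(s,w)=\left\{\begin{array}{ll}
(s_2,\ 1)&\mbox{for } j_2=J,\ K=\lceil|\Om_j|/2\rceil,\\
(s_1,\ 2\nu+1)&\mbox{for } j_1=J,\ K=\lceil|\Om_j|/2\rceil,\\
(s_1^*,\ 2\nu)&\mbox{for } j_1=J,\ K=1.
\end{array}\right.
\]
Choosing $2^{J(2s+w)}\asymp\varepsilon^{-2}$ gives $R_{MN}\ge cA^2(\varepsilon^2)^{2s/(2s+w)}$. The three exponents are the entries of \eqref{d}.

\medskip\noindent
\underline{\bf The grid terms.} At any level, at most $CM$ of the $\eta_{j_2,k_2}$ are nonzero at some $x_l$. So there is a level with $j_1$ lowest and $2^{j_2}\asymp M$ at which $\tau_\om=0$ for at least half of the indices. Then \eqref{cube} gives $R_{MN}\ge cA^2K^{1-2/p}M^{-2s_2^*}$. Taking $K=1$ if $p\le2$ and $K\asymp M$ if $p>2$ yields $R_{MN}\ge cA^2M^{-2s_2'}$.

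Finally, let $g$ be free of $x$ and take $f=cAN^{-s_1}\sin(2\pi Nt-\arg g_N)$. Its nonzero coefficients lie on at most three levels, all with $j_2$ lowest and $2^{j_1}\asymp N$, and they are bounded by $CcAN^{-s_1-1/2}$. Hence $\pm f\in B$ for small $c$. The convolution of $f$ with $g$ is a multiple of $\sin(2\pi Nt)$ and vanishes at every $t_i$. Thus $f$ and $-f$ give the same law, and $R_{MN}\ge\|f\|^2$. This proves Theorem \ref{th:low}. $\Box$

\subsection{Proof of the upper bounds.}

{\bf Proof of Lemma \ref{lem:var}.} The random part of $\tilde\beta_\om$ is $\sigma\sum_{l\in\cL}\langle L_l,\eta_{j_2,k_2}\rangle\sum_iu_{il}\xi_{il}$, with the real weights
\[
u_{il}=\frac1N\sum_{|m|<N/2}\frac{\overline{\psi_{j_1,k_1,m}\,e_m(t_i)}}{g_m(x_l)} .
\]
The discrete Parseval identity and A.2 give $\sum_iu_{il}^2\le C2^{2\nu j_1}/N$. By duality, the first inequality in \eqref{interp} gives $\sum_{l\in\cL}\langle L_l,\eta_{j_2,k_2}\rangle^2\le C/M$. The profiles are independent, and the eigenvalues of $\Sigma_l$ are at most $c_2N^{1-\alpha}$ for $l\in\cL$. Multiplying the three bounds proves \eqref{var}. $\Box$

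\medskip\noindent
{\bf Proof of Lemma \ref{lem:ideal}.} Let $T_j$ be the part of the sum taken over $\Om_j$. For $0<r\le2$, the inequality $\min\{\beta^2,\lambda^2\}\le|\beta|^r\lambda^{2-r}$ and \eqref{holder} give
\begin{equation}\label{master}
T_j\le4A^2\delta^{2-r}\,2^{-j_1a_1(r)-j_2a_2(r)},
\end{equation}
where
\begin{align*}
a_1(r)&=\min\big\{r(s_1+\nu+\tfrac12)-(2\nu+1),\ \ r(s_1^*+\nu)-2\nu\big\},\\
a_2(r)&=\min\big\{r(s_2+\tfrac12)-1,\ \ rs_2^*\big\}.
\end{align*}
In both minima the first entry applies for $r\le p$ and the second for $r\ge p$. By \eqref{d}, both functions are nonnegative exactly when $1-r/2\le d$. So at $r_0=2(1-d)\in(0,2)$ both are nonnegative and at least one vanishes.

Suppose that $r_0\ne p$. Then $a_1$ and $a_2$ are affine, with slopes $w_1,w_2>0$, on some interval $[r_0-\theta,r_0+\theta]\subset(0,2)$ with $\theta>0$. The better of the bounds \eqref{master} at its two endpoints is
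\[
T_j\le4A^2\delta^{2d}\;2^{-j_1a_1(r_0)-j_2a_2(r_0)}\;2^{-\theta|j_1w_1+j_2w_2+\log_2\delta|}.
\]
The sum of the last factor over either index is bounded, uniformly in $\delta$ and in the other index. If some $a_i(r_0)$ is positive, sum first over the other index and then over $j_i$, to get $CA^2\delta^{2d}$. If both vanish, sum first over $j_2$ and then over $j_1<J_1$, to get $CA^2\delta^{2d}J_1$. In that event $r_0<p$, because $a_2>0$ on $[p,\infty)$. So both first entries vanish, which gives $s_1=s_2(2\nu+1)$ and $d_1=1$.

If $r_0=p$, then $a_2(p)>0$ and hence $a_1(p)=0$. This says that $s_1=(2\nu+1)(1/p-1/2)$, so $d_1=1$. Summing \eqref{master} with $r=p$ gives $CA^2\delta^{2d}J_1$. $\Box$

\medskip\noindent
{\bf Proof of Theorem \ref{th:up}.} Let $H(y)=y\,\II(|y|>\lambda)$. For all real $\mu$ and $z$,
\[
|H(\mu+z)-\mu|\le2\min\{|\mu|,\lambda\}+3|z|\,\II(|z|>\lambda/2).
\]
Indeed, if $|z|>\lambda/2$, the left side is at most $|z|+\lambda\le3|z|$. If $|z|\le\lambda/2$ and $|\mu+z|>\lambda$, it equals $|z|\le\min\{|\mu|,\lambda\}$. In the remaining case it equals $|\mu|$, and $|\mu|\le2\lambda$.

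Apply this with $\mu=\EE\tilde\beta_\om$ and $z=z_\om=\tilde\beta_\om-\mu$, and use $\min\{|\mu|,\lambda\}\le\min\{|\beta_\om|,\lambda\}+|\mu-\beta_\om|$. By Parseval's identity,
\begin{align}
\EE\|\widehat f-f\|^2\le{}&C\sum_{\om:\ j_1<J_1,\ j_2<J_2}\Big(\min\{\beta_\om^2,\lambda_{j_1}^2\}+(\EE\tilde\beta_\om-\beta_\om)^2\nonumber\\
&\qquad+\EE\big[z_\om^2\,\II(|z_\om|>\lambda_{j_1}/2)\big]\Big)+\sum_{j:\ j_1\ge J_1\ \mathrm{or}\ j_2\ge J_2}\|f_j\|^2.\label{risk}
\end{align}
The minima sum to at most $C\cR_n$, by Lemma \ref{lem:ideal} with $\delta^2=\rho^2\sigma^2\ln n/(A^2n)$.

Let $v^2$ be the right side of \eqref{var}. Since $z_\om$ is centered Gaussian and $\rho^2\ge32\kappa$,
\[
\EE\big[z_\om^2\,\II(|z_\om|>\lambda_{j_1}/2)\big]\le e^{-\lambda_{j_1}^2/(16v^2)}\,\EE\big[z_\om^2e^{z_\om^2/(4v^2)}\big]\le2^{3/2}v^2n^{-2}.
\]
These terms add up to at most $C\sigma^2n^{-3}2^{(2\nu+1)J_1+J_2}=C\sigma^2/n$.

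By \eqref{block}, the last sum in \eqref{risk} is at most $CA^2(n^{-2s_1'/(2\nu+1)}+n^{-2s_2'})\le CA^2n^{-d}$. Here we used that $2s_2'\ge1>d$, that $s_1'$ is $s_1$ or $s_1^*$, and that the last two denominators in \eqref{d} are at least $2\nu+1$. Finally, $\sigma^2/n+A^2n^{-d}\le C\cR_n$ for large $n$. $\Box$

\medskip\noindent
{\bf Proof of Lemma \ref{lem:bias}.} We first bound the blocks on lines. Fix $x$ and an integer $1\le K\le2^{j_2}$, and consider the points $x+i/K$, $1\le i\le K$. Each lies in the supports of at most $C$ of the $\eta_{j_2,k_2}$, and each support contains at most $C$ of them. So the values of $f_j$ on these lines involve a set $S$ of at most $CK2^{j_1}$ indices. By \eqref{holder} with $r=2$,
\begin{align}
\Big(\frac1K\sum_{i=1}^K\|f_j(\cdot,x+i/K)\|^2\Big)^{1/2}
&\le C\Big(\frac{2^{j_2}}K\sum_{\om\in S}\beta_\om^2\Big)^{1/2}\nonumber\\
&\le C2^{-j_1s_1'}K^{-s_2'}\,b_j\,(K2^{-j_2})^{s_2-1/p}.\label{lines}
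\end{align}
By \eqref{trace}, the sum of the last expression over all $j_2$ with $2^{j_2}\ge K$ is at most $CA2^{-j_1s_1'}K^{-s_2'}$. For $K=1$ this shows that $\sum_jf_j(\cdot,x)$ converges in $L^2[0,1]$, uniformly in $x$, and its sum is the restriction $f(\cdot,x)$. It also shows that $f(\cdot,x)=\sum_{j_1}u^{(j_1)}$, where $u^{(j_1)}$ has frequencies in $W_{j_1}$ and $\|u^{(j_1)}\|\le CA2^{-j_1s_1'}$.

\smallskip\noindent
\underline{\bf Sampling in $t$.} We have $\EE\tilde f(t,x)=\sum_{l\in\cL}L_l(x)\,[D_lf(\cdot,x_l)](t)$, where
\[
D_lu=\sum_{|m|<N/2}e_m\sum_{m'\equiv m\ (\mathrm{mod}\ N)}\frac{g_{m'}(x_l)}{g_m(x_l)}\,\langle u,e_{m'}\rangle .
\]
The series may be handled termwise. Indeed, $\sum_m|g_m(x_l)\langle u^{(j_1)},e_m\rangle|\le CA2^{j_1(1/2-\nu-s_1')}$, which is summable because $s_1'+\nu>1/2$.

Let $u$ have frequencies in $W_{j_1}$. If $2^{j_1}\le N/4$, then $D_lu=u$. Otherwise each inner sum has at most $C2^{j_1}/N$ nonzero terms, and the ratios in those terms are bounded by $C(N/2^{j_1})^\nu$. The Cauchy--Schwarz inequality then gives $\|D_lu\|\le C(2^{j_1}/N)^{1/2-\nu}\|u\|$. Therefore
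\[
\|D_lf(\cdot,x_l)-f(\cdot,x_l)\|\le CA\sum_{2^{j_1}>N/4}\big[1+(2^{j_1}/N)^{1/2-\nu}\big]2^{-j_1s_1'}\le CAN^{-s_1'}.
\]
By \eqref{interp}, $\|\EE\tilde f-Pf\|\le CAN^{-s_1'}$, where $P$ acts in the variable $x$.

\smallskip\noindent
\underline{\bf Sampling in $x$.} Let $2^{j_2}<M$. By \eqref{interp}, the function $P\eta_{j_2,k_2}-\eta_{j_2,k_2}$ is bounded by $C2^{j_2/2}(2^{j_2}/M)^{s_0}$. It is supported within $C2^{-j_2}$ of $k_22^{-j_2}$, and these supports have bounded overlap. Hence $\|Pf_j-f_j\|\le C(2^{j_2}/M)^{s_0}\|f_j\|$. By \eqref{block} and $s_0>s_2'$, the sum over all such $j$ is at most $CAM^{-s_2'}$.

Over the levels with $2^{j_2}\ge M$, we have $\sum\|f_j\|\le CAM^{-s_2'}$ by \eqref{block}. We also have $\sum\|Pf_j\|\le CAM^{-s_2'}$, by \eqref{interp} and \eqref{lines} with $K=M$ and $x=0$. Thus $\|Pf-f\|\le CAM^{-s_2'}$, and the lemma follows. $\Box$

\end{document}
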